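# Classifying the Long-Run Values of History-Dependent SA-MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a state-adversarial Markov decision process (SA-MDP), an adversary perturbs what the agent observes but has no control over transitions or rewards. The history-dependent value can be approximated at every fixed discount factor. We determine which limits it can have as the discount factor tends to one. For finite models with rational data, the possible long-run values are exactly the limits of computable sequences of rationals. More generally, let some rewards vary in $[0,1]$ while the others are fixed rationals. A function of the variable rewards is the long-run value of such a model if and only if it is limit computable and is obtained from a monotone, affinely equivariant function by fixing some arguments at rationals. Each such function is attained as a uniform value, even if the true state is disclosed to the agent two steps later. If it is disclosed one step later, only semialgebraic functions occur. We also classify the nonconvergent behavior of rational models up to a change of time scale, and show that deciding convergence is $\Pi^0_3$-complete.

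## 1 Introduction

An agent under observation attack should use its history, and so should its attacker. Kaplowitz et al. (2026) show how to approximate the resulting equilibria at a fixed discount factor $\gamma$. Their termination guarantee degenerates as $\gamma\to1$, and they recommend the method for short and moderate horizons. This paper asks what the robust value becomes over long horizons.

For familiar models the answer has much structure. The long-run value of an MDP is a convex, piecewise linear function of the rewards. That of a partially observable MDP (POMDP) is convex and can be approximated from below. That of a fully observed stochastic game is semialgebraic. Long-run algorithms rest on such properties, so one would like to know which of them survive an observation attack.

Three properties hold for trivial reasons. The value is monotone in the rewards. It commutes with increasing affine changes of the rewards. Its limit, when it exists, is a limit of computable quantities. **We prove that there are no other constraints**, provided the model may contain auxiliary states with fixed rational rewards. Every function with these properties is the exact long-run value of a single finite SA-MDP.

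The classification survives a strong defense. Suppose that a slow, trusted channel, which we call an *audit*, discloses each true state $d$ steps later. Without an adversary, this makes the problem a finite MDP. With an adversary and $d=1$, it gives a finite stochastic game. At $d=2$, every long-run value that is possible without audits is already possible.

### 1.1 Related Work

SA-MDPs are due to Zhang et al. (2020). McMahan et al. (2024) model defense as a partially observable game and show that it is NP-hard. Kaplowitz et al. (2026) reduce history-dependent SA-MDPs to the one-sided games of Horák et al. (2023).

In finite stochastic games (Shapley, 1953), the discounted value converges (Bewley and Kohlberg, 1976) and the uniform value exists (Mertens and Neyman, 1981). POMDPs also have a uniform value (Rosenberg et al., 2002). It is approached by finite-memory policies (Chatterjee et al., 2022), although no algorithm approximates it to a prescribed accuracy (Madani et al., 2003). For games with a hidden state, Ziliotto (2016) showed that the limit can fail to exist, also when one player is fully informed; see also Renault and Ziliotto (2014). Recent work obtains approximation under Doeblin or revealing conditions (Chatterjee et al., 2026; Asadi et al., 2026).

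The results of Madani et al. and Ziliotto are the closest to ours. They keep information hidden for an unbounded time, and they do not identify which values occur. Games with delayed information go back to Scarf and Shapley (1957). Levy (2012) treats delayed observation of actions. Fränzle et al. (2025) realize every rational winning probability under delayed control.

The form of our theorem follows Hochman and Meyerovitch (2010), who characterize the entropies of multidimensional shifts of finite type by a computability condition. We use counter machines (Minsky, 1967), verification by claim and challenge (Chandra et al., 1981), one-time pads and authentication tags (Gilbert et al., 1974), and max–min representations of monotone homogeneous maps (Akian et al., 2018). Our $2\times2$ gadgets are of a classical kind (see Sorin and Vigeral, 2015). The passage to uniform values adapts the argument of Mertens and Neyman.

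### 1.2 Background and Notation

A finite SA-MDP has states $S$, actions $A$, rewards $R(s,a)$, transitions $p(\cdot\mid s,a)$, nonempty perturbation sets $B(s)\subseteq S$, and an initial distribution. At time $t$ the adversary, who knows the whole history, reports some $o^t\in B(s^t)$. The agent then chooses $a^t$. Both players may randomize and have perfect recall.

With *audit delay* $d\in\{0,1,\dots,\infty\}$, the agent knows its reports, its past actions, and $s^0,\dots,s^{t-d}$. The case $d=\infty$ is the model of Kaplowitz et al. The normalized value is

$$v^d_\gamma=\max_{\pi_1}\min_{\pi_2}\ \mathbb E\Big[(1-\gamma)\sum_{t\ge0}\gamma^tR(s^t,a^t)\Big].$$

For rational data, truncating the horizon and solving a finite game computes it to any accuracy.

A number $v$ is the *uniform value* if, for every $\delta>0$, there are a horizon $H_0$ and a policy for each player with the following property. For all $H\ge H_0$ and all opponents, the agent's policy keeps the expected average of the first $H$ rewards above $v-\delta$, and the adversary's keeps it below $v+\delta$. This implies $v^d_\gamma\to v$.

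**Definition 1.1.** A *family* is a finite SA-MDP with rational probabilities in which each reward is either a rational constant or one of the variables $r_1,\dots,r_k$. Its value is written $v^d_\gamma(r)$. A family with $k=0$ is a *rational SA-MDP*.

**Definition 1.2.** An *aggregator* is a coordinatewise nondecreasing map $\Psi:\mathbb R^m\to\mathbb R$ with $\Psi(tx+s\mathbf 1)=t\Psi(x)+s$ for all $t\ge0$ and $s\in\mathbb R$.

Every aggregator is 1-Lipschitz in the supremum norm.

**Definition 1.3.** A function $F:[0,1]^k\to\mathbb R$ is *limit computable* if an algorithm, given $j$ and a rational point $a$, outputs a rational $F_j(a)$, and $\sup_a|F_j(a)-F(a)|\to0$. No rate of convergence is required.

## 2 Theoretical Results

Section 2.1 states the classification, and Section 2.2 explains the mechanism behind it. Section 2.3 reduces it to the simulation of games played on counter machines. Section 2.4 constructs that simulation. Detailed proofs are in Appendix A.

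### 2.1 Classification of Long-Run Values

**Theorem 2.1.** *For $k\ge0$ and $F:[0,1]^k\to\mathbb R$, the following are equivalent.*

1. *For some family and some audit delay $d$, we have $\lim_{\gamma\to1}v^d_\gamma(r)=F(r)$ for every $r\in[0,1]^k$.*
2. *$F$ is limit computable, and $F(r)=\Psi(r,c)$ for some aggregator $\Psi$ and rational vector $c$.*
3. *Some family has uniform value $F(r)$ for every $r\in[0,1]^k$ and every $d\in\{2,3,\dots,\infty\}$.*

*In particular, the long-run values of rational SA-MDPs are exactly the limits of computable sequences of rationals.*

The next theorem also covers models whose values do not converge. A *profile* is a bounded computable sequence of rationals $(a_j)$ with $a_{j+1}-a_j\to0$. The value *follows* the profile if

$$v^d_\gamma=a_{J(\gamma)}+o(1)\qquad(\gamma\to1)$$

for some nondecreasing integer function $J$ that takes all sufficiently large values.

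**Theorem 2.2.** *Fix $d\in\{2,3,\dots,\infty\}$. The value of every rational SA-MDP follows a profile, and every profile is followed by the value of some rational SA-MDP. Deciding whether $v^d_\gamma$ converges for a given rational SA-MDP is $\Pi^0_3$-complete.*

The delay of two steps cannot be reduced.

**Proposition 2.3.** *For $d\le1$ and every family, $\lim_{\gamma\to1}v^d_\gamma(r)$ exists and is semialgebraic over $\mathbb Q$ as a function of $r$.*

### 2.2 Why History Matters Despite Audits

An audit exposes the outcome of the adversary's randomization, but not the probability with which it was drawn. Suppose the adversary raises a hidden flag with probability $x$ at one step and $x'$ at the next. Before either flag is exposed, the agent can bet on the new flag and against the old one. To deter this bet, the adversary must keep $x'=O(x)$. A number can thus be carried through time, although no individual secret lasts.

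The odds of these bets depend on the unknown value of the game. Each step therefore distorts the number by a constant factor, which rules out direct exact arithmetic. We instead store an integer $\ell$ as a probability whose scale is a tower of exponentials of height $\ell$. Decrementing $\ell$ takes a logarithm, and this erases the accumulated error.

The adversary announces the results of comparisons between stored integers, and the agent may contest them. Neighboring tower heights are so far apart that a false announcement can pay only on an event of vanishing probability. The simulation is therefore exact in the limit.

### 2.3 Counter Games

**Definition 2.4.** A *counter game* is a finite program with counters $\ell_1,\dots,\ell_m$, all starting at an integer $n$. It has the following instructions.

- $\mathrm{Dec}(i)$ subtracts one from $\ell_i$.
- Max, Min and Coin let the agent, the adversary and a fair coin, respectively, choose one of two successor instructions.
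- $\mathrm{Compare}(\alpha\ell_i,\beta\ell_j)$, with $\alpha,\beta\in\{1,2\}$, makes the adversary declare either $\alpha\ell_i\ge\beta\ell_j$ or $\beta\ell_j\ge\alpha\ell_i$. The program branches on the declaration.
- $\mathrm{Halt}(i)$ ends the game with payoff $r_i$.

In the *strict* version, declarations must be true. In the *lax* version, they may be false by at most 7. The values are $W_n^+(r)$ and $W_n^-(r)$, respectively. The game is *short* if, for all large $n$, every lax play halts within $n^2$ instructions with all counters at least $n/4$.

**Theorem 2.5.** *From a short counter game one can compute a family with rewards in $\{0,1,r_1,\dots,r_k\}$ such that, for all $r\in[\frac13,\frac23]^k$ and all $d\ge2$:*

1. *As $\gamma\to1$, we have $W^-_{n(\gamma)}(r)-o(1)\le v^d_\gamma(r)\le W^+_{n(\gamma)}(r)$. Here $n(\gamma)$ is nondecreasing and takes all sufficiently large integer values.*
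2. *If $W_n^-(r)$ and $W_n^+(r)$ have a common limit, that limit is the uniform value.*

To apply this theorem, call a function $\max_a\min_b\langle p_{ab},r\rangle$ a *form* if $a$ and $b$ range over finite sets and each $p_{ab}$ is a probability vector with dyadic entries.

**Lemma 2.6.** *From a computable sequence of forms $(\Psi_j)$ one can compute a short counter game with the following property. There are a constant $D$ and a nondecreasing function $j(\cdot)$, taking all large integer values, such that for large $n$ both $W_n^\pm$ lie between the minimum and maximum of $\Psi_{j(u)}$ over $|u-n/(2D)|\le2$.*

**Lemma 2.7.** *If $F$ satisfies condition 2 of Theorem 2.1, there are a rational vector $c'$ and a computable sequence of forms with $\Psi_j(r,c')\to F(r)$ on $[0,1]^k$.*

### 2.4 Transforming a Counter Game into an SA-MDP

We give the construction for Theorem 2.5 here and verify it in the appendix.

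#### An Intermediate Game

A *lag game* has a public control state $q^t$, which determines the reward. At stage $t$, the adversary chooses a bit vector $y^t$ and the agent simultaneously chooses an action. The law of $q^{t+1}$ depends on $q^t$, the action, the *old symbol* $y=y^{t-1}$ and the *new symbol* $y'=y^t$. We set $y^{-1}=0$.

The adversary sees the whole past. The agent sees control states and its own actions. A *blind* agent sees nothing else, while an *audited* agent also sees $y^0,\dots,y^{t-2}$.

Rewards lie in $[0,1]$. There are absorbing states Win and Lose, with rewards 1 and 0. Every nonabsorbing state offers the action *gamble*, which leads to Win with probability $1/8$ and otherwise to Lose.

**Lemma 2.8.** *Every rational lag game can be effectively transformed into an SA-MDP with the same set of rewards, with $s\in B(s)$ for all $s$, and with the following property for every $d\ge2$. Every guarantee of a blind agent, and every guarantee of the adversary against an audited agent, carries over to the SA-MDP. This holds simultaneously for all nonnegatively weighted sums of expected stage rewards.*

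#### Defining the Transformation

**Symbols.** A symbol has two *registers* for each counter $i$: a *resource* bit $\mathsf{res}_i$ and a *clock* bit $\mathsf{clk}_i$. It also has bits $\mathsf{arg}$, $\mathsf{hit}$ and $\mathsf{pub}$.

**Hubs.** Put $r_0=0$ and $r_{k+1}=1$. Let $\mathrm{Sink}_i$ be absorbing with reward $r_i$, so that $\mathrm{Lose}=\mathrm{Sink}_0$ and $\mathrm{Win}=\mathrm{Sink}_{k+1}$. The initial state is Start.

A *gadget* $G(X,Z,i)$ is a state with reward $r_i$ at which each player chooses a bit, the adversary through $y'(\mathsf{pub})$. Play moves to $X$ if both bits are 0, to $\mathrm{Sink}_i$ if both are 1, and to $Z$ otherwise. We use

$$\mathrm{Exit}_i=G(\mathrm{Exit}_i,\mathrm{Start},i)\qquad(0\le i\le k),$$
$$\mathrm{Up}'=G(\mathrm{Up}',\mathrm{Up},k+1),\qquad \mathrm{Up}=G(\mathrm{Up}',\mathrm{Exit}_0,k+1),$$
$$\mathrm{Down}'=G(\mathrm{Down}',\mathrm{Down},0),\qquad \mathrm{Down}=G(\mathrm{Down}',\mathrm{Exit}_0,0).$$

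The *hubs* are Start, the sinks and the gadgets. Start and all states that are not hubs have reward 0.

**Tests.** Let $f_0,f_1,g_0,g_1$ be functions of $(y,y')$ with rational values in $[0,1]$. The *test*

$$f_0+\sigma f_1\preceq g_0+\sigma g_1$$

is an action of the agent. It leads to Win, Up, Lose and Down with probabilities $f_0/4$, $f_1/4$, $g_0/4$ and $g_1/4$, and otherwise to $\mathrm{Exit}_0$. Here $\sigma$ is only notation: the game does not depend on $\gamma$. The test $0\preceq0$ is called *quit*.

**Loops.** Two states will measure logarithms.

- *Shrink* offers the tests $y'(\mathsf{arg})\preceq y(\mathsf{arg})/20$, $\ y'(\mathsf{hit})\preceq\sigma$ and $0\preceq\sigma y(\mathsf{arg})$. Its action *continue* leads to Down if $y'(\mathsf{hit})=1$, and otherwise stays in Shrink.
- *Grow* offers the tests $y'(\mathsf{arg})/20\preceq y(\mathsf{arg})$, $\ \sigma\preceq y'(\mathsf{hit})$ and quit. Its action *continue* leads to Up if $y'(\mathsf{hit})=1$. Otherwise it leads to $\mathrm{Exit}_0$ if $y(\mathsf{arg})=1$, and stays in Grow if not.

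**Working stages.** Each working stage offers quit and an action *advance*. It *lowers* at most one register and *copies* the others. For each copied register $e$ it offers the test $y'(e)\preceq y(e)$. A stage that lowers nothing is a *copy stage*.

- A stage lowering $\mathsf{res}_i$ also offers the test $y'(\mathsf{arg})\preceq y(\mathsf{res}_i)$ and a *challenge*, which tosses a fair coin. On heads, play moves to Shrink. On tails, it moves to Up if $y'(\mathsf{res}_i)=1$, and otherwise to $\mathrm{Exit}_0$.
- A stage lowering $\mathsf{clk}_i$ also offers the tests $y'(\mathsf{arg})\preceq y(\mathsf{clk}_i)$ and $y'(\mathsf{hit})\preceq\sigma$, and a challenge, which tosses a fair coin. On heads, play moves to Grow if $y'(\mathsf{clk}_i)=1$. On tails, it moves to Down if $y'(\mathsf{hit})=1$. In the remaining cases it moves to $\mathrm{Exit}_0$.

**The program.** Start offers the tests $y'(\mathsf{clk}_i)\preceq\sigma$ for all $i$, and an advance to the first instruction. The instruction $\mathrm{Dec}(i)$ becomes two stages, lowering $\mathsf{res}_i$ and then $\mathsf{clk}_i$.

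Every other instruction becomes a copy stage. At Max there are two advance actions. At Coin the successor is random. At Min and Compare it is selected by $y'(\mathsf{pub})$. Advancing from $\mathrm{Halt}(i)$ leads to $\mathrm{Exit}_i$. Each declaration is followed by one more copy stage, where the agent either resumes the program or starts a trial.

**Trials.** Put $K=10^6$, let $\tau_\ell=K^5$ for $\ell\le0$, and let $\tau_{\ell+1}=2^{\tau_\ell}$ for $\ell\ge0$. The *trial* of a declaration $\alpha\ell_i\ge\beta\ell_j$ first lowers $\mathsf{clk}_j$ once. It then repeats the following cycle for as long as the agent advances: $\beta$ stages lowering $\mathsf{res}_i$, then $\alpha$ stages lowering $\mathsf{clk}_j$, then a copy stage. That copy stage also offers the *final test*

$$\sigma\tau_0^{-2}\preceq\tau_0^{-4}\,y(\mathsf{res}_i)+\sigma\, y(\mathsf{clk}_j).$$

This defines a finite lag game with rational probabilities.

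## 3 Examples

### 3.1 Values and Value Functions That Occur

Let $\Omega=\sum_e4^{-e}$, summed over the indices $e\ge1$ of halting Turing machines. It is the limit of a computable sequence, so some rational SA-MDP with audit delay 2 has uniform value $1-\Omega$. This number cannot be computably approximated from below. It is therefore not the long-run value of any rational POMDP or stochastic game. For this one SA-MDP, no algorithm can output a sequence of valid long-run robustness certificates converging to the optimum.

Condition 2 of Theorem 2.1 is mild, as the following consequence shows.

**Corollary 3.1.** *Let $F:[0,1]^k\to\mathbb R$ be nondecreasing, limit computable, and Lipschitz in the supremum norm with a constant less than 1. Then $F$ is the uniform value of a family for every $d\ge2$.*

### 3.2 Limitations

The models are large and use auxiliary rewards outside the range of the variable ones. The integer $n(\gamma)$ grows like the iterated logarithm of $1/(1-\gamma)$, so the theorems say nothing about discount factors used in experiments. Theorem 2.2 allows a change of time scale and does not determine how fast an audited value can oscillate. Restricted dynamics or perturbation sets may admit a smaller class of values.

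## 4 Conclusions

Once fixed auxiliary rewards are allowed, the long-run values of history-dependent SA-MDPs are characterized by monotonicity, affine equivariance and limit computability. Audits with a delay of two or more steps do not shrink this class, while a delay of one step makes every value function semialgebraic. Any further structure used by a long-run solver must come from additional assumptions on the model.

## Impact Statement

This work is theoretical. It cautions against treating prompt detection of observation attacks as sufficient for long-run certification. The constructions do not provide attacks on deployed systems.

## A Proofs

### A.1 Proof of Lemma 2.8

Let $Y$ be the set of symbols. A state of the SA-MDP is $s=(q,y,u,\kappa)$. The pad $u\in Y$ and the tag table $\kappa:Y\to\{1,\dots,8\}$ are drawn independently and uniformly at each step. The reward is that of $q$. We add all triples $(q,m,g)$, with $m\in Y$ and $g\in\{1,\dots,8\}$, as unreachable absorbing states with reward 0 that can only be reported truthfully. Set

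$$B(s)=\{s\}\cup\{(q,m,\kappa(m)):m\in Y\}.$$

An action is a triple $(a,m,g)$, where $a$ is an action of the lag game. Unavailable actions count as gamble. Put $y'=m\oplus u$. If $q$ is nonabsorbing and $g\ne\kappa(m)$, the next control state is Lose. Otherwise it is drawn as in the lag game. The stored symbol becomes $y'$.

*The agent.* It follows its blind strategy and copies $(m,g)$ from the report. If the report is $s$, it uses $(0,\kappa(0))$. Then $y'$ is fixed before $a$ is drawn. Every adversary policy thus induces a lag-game strategy with the same law of control states.

*The adversary.* It draws $y'$ from its lag-game strategy and reports the message $m=y'\oplus u$ with its tag. The message and tag are uniform and independent of the symbols and of everything the agent saw before. An audited lag-game agent can therefore generate the reports privately. It can also generate the audit $s^{t-2}$, because it knows $y^{t-2}$ and can fill in the rest of the tag table at random.

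Given any SA-MDP policy with $d\ge2$, let the audited agent simulate it in this way. The first time the policy fails to copy its report in a nonabsorbing state, the audited agent gambles. The rewards agree up to and including that stage. The altered message and tag are accepted with probability at most $1/8$. Every later expected reward is therefore at most $1/8$ in the SA-MDP, and exactly $1/8$ after the gamble. ∎

### A.2 Values at the Hubs

In Sections A.2–A.6, $r\in[\frac13,\frac23]^k$ and $\lambda=1-\gamma$ is sufficiently small. Put

$$\theta=\sqrt\lambda,\qquad \nu=\sqrt{1-\gamma(1-\theta)},\qquad \sigma=1-\frac{\gamma}{1+\nu}.$$

Then $\sigma$ increases with $\lambda$, is a smooth function of $\lambda^{1/4}$ near 0, and satisfies $\sigma\sim\lambda^{1/4}$. In particular $\theta\le2\sigma^2$. Define $n=n(\gamma)$ by

$$\tau_n\le1/\sigma<\tau_{n+1}.$$

Fix a target $w\in[\frac14,\frac34]$, and let $\bar w=(1-\theta)w$. Assign values to the hubs by

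$$z(\mathrm{Start})=w,\qquad z(\mathrm{Sink}_i)=r_i,\qquad z(\mathrm{Exit}_i)=\bar w+\theta r_i,$$
$$1-z(\mathrm{Up})=(1-\sigma)(1-\bar w),\qquad 1-z(\mathrm{Up}')=(1-\theta)(1-z(\mathrm{Up})),$$
$$z(\mathrm{Down})=(1-\sigma)\bar w,\qquad z(\mathrm{Down}')=(1-\theta)z(\mathrm{Down}).$$

Every nonabsorbing hub has $z=w+O(\sigma)$.

**Lemma A.1.** *At a gadget $h$ with reward $\rho$ and successor $h'$, the agent can ensure $\lambda\rho+\gamma\,\mathbb Ez(h')\ge z(h)$. The adversary can ensure the reverse inequality.*

*Proof.* Let $h=G(X,Z,i)$ and write $\tilde z=z-\rho$. Suppose $\tilde z(X)=a\tilde z(Z)$ with $a\in[0,1]$. By choosing bit 0 with probability $1/(2-a)$, either player makes $\mathbb E\tilde z(h')=\tilde z(Z)/(2-a)$, whatever the other bit is. It remains to check that $\tilde z(h)=\gamma\tilde z(Z)/(2-a)$.

At $\mathrm{Exit}_i$, $\mathrm{Up}'$ and $\mathrm{Down}'$, we have $a=1-\theta$ and $\gamma/(2-a)=1-\theta$. At Up and Down, we have $a=(1-\theta)(1-\sigma)=1-\nu$ and $\gamma/(2-a)=1-\sigma$. Both agree with the definition of $z$. Gambling gives $\mathbb Ez(h')=1/8$, which is worse for the agent. ∎

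A *round* is the play from one hub to the next. An endless round has only zero rewards, and we regard it as ending in Lose. Transitions from hubs ignore the old symbol, so guarantees for single rounds can be concatenated.

The *score* of a round from Start that ends at $h'$ is $z(h')-\bar w$. Thus Win, Up, Lose, Down and $\mathrm{Exit}_i$ score

$$1-\bar w,\qquad \sigma(1-\bar w),\qquad -\bar w,\qquad -\sigma\bar w,\qquad \theta r_i.$$

Since $\bar w\in[\frac15,\frac45]$, a test $f\preceq g$ satisfies

$$\tfrac1{20}\mathbb Ef-\tfrac14\mathbb Eg\ \le\ \mathbb E[\text{score}]\ \le\ \tfrac14\mathbb Ef-\tfrac1{20}\mathbb Eg.\tag{1}$$

It scores at least $\sigma/4\ge\theta$ if $\mathbb Ef\ge5(\mathbb Eg+\sigma)$. It scores at most 0 if $\mathbb Ef\le\mathbb Eg/5$. Gambling scores at most $-3/40$, which is below every upper bound claimed next, so we omit it.

**Conventions.** The *mass* of a bit is its conditional probability of being 1, given the agent's information. We write $x$ for masses of old bits and $x'$ for masses of new bits.

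To say that the agent *secures* a score, we fix an arbitrary adversary strategy and give a blind reply with at least that expected score. The reply can use both $x$ and $x'$. It will always end the round in $O(\log(1/\sigma))$ stages.

To say that the adversary *holds* the score to a bound, we give a strategy that works against every audited agent. It draws each symbol independently of earlier symbols, from a law determined by the public history. Every transition to a state that is not a hub conditions separately on the old and new symbols. Hence the audit does not change the masses.

### A.3 The Two Loops

**Lemma A.2.** *Let $x$ be the mass of $\mathsf{arg}$, and let $j\ge0$ be an integer.*

- (a) *In Shrink, if $x\le\sigma2^j$, the agent secures $-5\sigma^2(j+1)$.*
- (b) *In Shrink, the adversary can always hold the score to 0. If $x\ge\sigma400^j$, it holds the score to $-\sigma^2j/200$.*
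- (c) *In Grow, if $\max(x,\sigma)\le400^{-j}$, the agent secures $\sigma^2j/200$.*
- (d) *In Grow, if $x\ge2^{-j}$, the adversary holds the score to $5\sigma^2(j+1)$.*

*Proof.* Write $x'=x'(\mathsf{arg})$ and $h=x'(\mathsf{hit})$. In (b) and (c), the hypotheses imply $j=O(\log(1/\sigma))$. In (a) we may assume this, since $x\le1$. We use (1) and induction on $j$. The agent's replies last at most $j+1$ stages.

(a) For $j=0$, the third test scores at least $-\sigma^2/4$. Let $j\ge1$. If $x'\ge x/4$ or $h\ge5\sigma$, one of the first two tests scores at least 0. Otherwise the agent continues. The exit to Down costs at most $5\sigma^2$ in expectation. Conditional on staying, the mass is at most $x'/(1-h)\le x/2$, and the induction hypothesis applies.

(b) Always choosing the zero symbol holds the score to 0. For $j\ge1$, choose independent bits with $x'=x/400$ and $h=\sigma/10$. The three tests score at most $-3\sigma/4$, $-\sigma/40$ and $-\sigma^2400^j/20$. Each is at most $-\sigma^2j/200$. Since $hj\le3$, continuing scores at most

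$$-\frac{\sigma^2}{50}-(1-h)\frac{\sigma^2(j-1)}{200}\le-\frac{\sigma^2j}{200}.$$

(c) For $j=0$, quit. Let $j\ge1$. If $x'\ge100(x+\sigma)$, the first test scores at least $\sigma/4$. If $h\le\sigma/10$, the second scores at least $\sigma/40$. If $h\ge1/4$, continuing and then quitting scores at least $\sigma/20$. Each of these suffices.

Otherwise the agent continues. It stays with probability at least $1-h-x\ge1/2$, and the conditional mass is at most $2x'\le400^{-(j-1)}$. Using $xj\le1$ and $h>\sigma/10$, the score is at least

$$\frac{h\sigma}5+(1-h-x)\frac{\sigma^2(j-1)}{200}\ \ge\ \frac{\sigma^2(j-1)}{200}+\frac{h\sigma}{10}-\frac{\sigma^2}{200}\ \ge\ \frac{\sigma^2j}{200}.$$

(d) Choose independent bits with $x'=\min(1,2x)$ and $h=5\sigma$. Every test scores at most 0. If the agent continues, the exit to Up contributes at most $5\sigma^2$. For $j=0$ we have $x=1$, so play cannot stay. For $j\ge1$, staying contributes at most $5\sigma^2j$ by induction. ∎

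### A.4 Storing and Decrementing Integers

The *nominal mass* at level $\ell$ is $m_\ell=\sigma\tau_\ell$ for a resource and $m_\ell=1/\tau_\ell$ for a clock. For $E\ge1$, a register is *at most* $(\ell,E)$ if its mass is at most $Em_\ell$. It is *at least* $(\ell,E)$ if its mass is at least $m_\ell/E$. We call $E$ the *error*. Consider the update rules

$$\text{copy: }(\ell,E)\mapsto(\ell,KE),\qquad\qquad \text{lower, when }E\le\tau_{\ell-1}\text{: }(\ell,E)\mapsto(\ell-1,K).\tag{2}$$

**Lemma A.3.** *At a working stage:*

- (a) *Either the agent secures $\theta$, or "at most" bounds pass from old to new masses according to (2). For clocks we assume $1\le\ell\le n$.*
- (b) *The adversary can hold every test and challenge of the stage, other than a final test, to 0, while "at least" bounds pass according to (2). For a lowered resource we assume $\ell\ge1$. It may instead give that resource mass 0, with no assumption.*

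*Proof.* For a lowered register put $t=\tau_{\ell-1}\ge K^5$. Then $\tau_\ell\le2^t$, with equality if $\ell\ge1$. We use Lemma A.2(a,d) with $j=2t$, for which $5(j+1)\le15t$. We use Lemma A.2(b,c) with $j=\lfloor t/18\rfloor$, for which $400^j\le2^{t/2}$ and $j/200\ge t/7200$.

(a) By (1), we may assume that every offered test satisfies $\mathbb Ef\le5(\mathbb Eg+\sigma)$. Since $m_\ell\ge\sigma$, a copied register has $x'\le10Em_\ell$.

For a lowered resource, $x'(\mathsf{arg})\le10\sigma t2^t\le\sigma2^{2t}$. If $x'(\mathsf{res}_i)>K\sigma t$, the challenge secures

$$\tfrac12\big(K\sigma^2t/5-15\sigma^2t\big)\ge2\sigma^2\ge\theta.$$

For a lowered clock, $\sigma\le2^{-t}$. Hence $x'(\mathsf{arg})\le10t2^{-t}$ and $x'(\mathsf{hit})\le10\sigma$. Suppose $x'(\mathsf{clk}_i)>K/t$. Conditional on entering Grow, the mass of $\mathsf{arg}$ is at most $10t^22^{-t}\le2^{-t/2}$. The challenge then secures

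$$\frac12\Big(\frac Kt\cdot\frac{\sigma^2t}{7200}-10\sigma^2\Big)\ge2\sigma^2\ge\theta.$$

(b) For each copied register choose $x'=x/5$.

For a lowered resource, $x(\mathsf{res}_i)\ge\sigma2^t/t$. Choose $x'(\mathsf{arg})=x(\mathsf{res}_i)/5\ge\sigma2^{t/2}$ and $x'(\mathsf{res}_i)=\sigma t/K$. The challenge scores at most

$$\tfrac12\big(\sigma^2t/K-\sigma^2t/7200\big)\le0.$$

If both masses are set to 0 instead, the challenge scores at most 0 by Lemma A.2(b).

For a lowered clock, $x(\mathsf{clk}_i)\ge2^{-t}/t$. Choose

$$x'(\mathsf{clk}_i)=\frac1{Kt},\qquad x'(\mathsf{hit})=\frac\sigma5,\qquad x'(\mathsf{arg})=2^{-2t}.$$

The last mass is at most $x(\mathsf{clk}_i)/5$ and at most $x'(\mathsf{clk}_i)$. Raise $\mathsf{arg}$ only when $\mathsf{clk}_i$ is raised. Its mass on entering Grow is then at least $2^{-2t}$, so the challenge scores at most

$$\tfrac12\big(15\sigma^2/K-\sigma^2/25\big)\le0.$$

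In all cases the tests score at most 0 by (1). ∎

**Lemma A.4.** *Consider the trial of $\alpha\ell_i\ge\beta\ell_j$, where $n/4\le\ell_i,\ell_j\le n$. Suppose $KE\le\tau_{\lfloor n/4\rfloor-1}$.*

- (a) *If the declaration is false by at least 8, $\mathsf{res}_i$ is at most $(\ell_i+1,E)$, and $\mathsf{clk}_j$ is at most $(\ell_j,E)$, then the agent secures $\theta$.*
- (b) *If the declaration is true, $\mathsf{res}_i$ is at least $(\ell_i,E)$, and $\mathsf{clk}_j$ is at least $(\ell_j+1,E)$, then the adversary holds the score to 0.*

*Proof.* The bound on $E$ permits the first lowering of each register. Afterwards each is copied at most three times between lowerings, so its error stays at most $K^4\le\tau_0$. We also use $\tau_1\ge\tau_0^3$.

(a) Unless Lemma A.3 lets it secure $\theta$ earlier, the agent advances to the final test of cycle $u=\lceil(\ell_i+1)/\beta\rceil\le\ell_i/\beta+1$. The resource level is then at most 0. The clock level is

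$$\ell_j-1-\alpha u\ge8/\beta-1-\alpha\ge1.$$

By (1), the final test scores at least

$$\frac\sigma4\Big(\frac1{5\tau_0^2}-\frac{K^4}{\tau_0^3}-\frac{K^4}{\tau_1}\Big)\ge\frac{\sigma}{4\tau_0^2}\Big(\frac15-\frac2K\Big)\ge\theta.$$

(b) The adversary follows Lemma A.3, dropping the resource once its level is at most 0. At the final test of cycle $u$, the two levels are $\ell_i-\beta u$ and $\ell_j-\alpha u$.

If the first is at least 1, then $x(\mathsf{res}_i)\ge\sigma\tau_1/K^4$. Otherwise $\alpha u\ge\alpha\ell_i/\beta\ge\ell_j$, so $x(\mathsf{clk}_j)\ge1/(K^4\tau_0)$. In either case the right side of the final test has mean at least $5\sigma\tau_0^{-2}$, and the test scores at most 0. Advancing forever has a negative score. ∎

### A.5 A Round from Start

**Lemma A.5.** *In a round from Start, the adversary can ensure against every audited agent that*

$$\mathbb Ez(h')\le w+\theta\,(W_n^+-w).$$

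*A blind agent has a strategy that ends the round in $O(\log(1/\lambda))$ stages and ensures against every adversary that*

$$\mathbb Ez(h')\ge w+\theta\,(W_n^--1/n-w).$$

*Proof.* The claims say that the expected score is at most $\theta W_n^+$ and at least $\theta(W_n^--1/n)$, respectively. Outside trials and loops, a round that follows a lax play has at most $2n^2+1$ stages. All errors below are at most $E=(Kn^3)^{2n^2+1}$. For large $n$ we have $KE\le\tau_{\lfloor n/4\rfloor-1}$, so Lemmas A.3 and A.4 apply.

*The adversary.* At Start it gives each resource mass $\sigma\tau_n$ and each clock mass $\sigma/5$. The tests at Start then score at most 0. It follows an optimal pure strategy in the strict counter game, so its public bits reveal nothing about the registers. By Lemma A.3, between instructions it keeps $\mathsf{res}_i$ at least $(\ell_i,E)$ and $\mathsf{clk}_i$ at least $(\ell_i+1,E)$.

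Every test, challenge or trial scores at most 0. This is no more than $\theta$ times the value of the current counter-game position. Completing $\mathrm{Halt}(i)$ scores $\theta r_i$. Backward induction gives the bound $\theta W_n^+$.

*The agent.* Fix an adversary strategy. The agent secures $\theta$ whenever a test at Start or Lemma A.3 allows it. Otherwise it advances, following an optimal strategy in the lax game, with two exceptions:

- It quits after a public bit of the adversary whose conditional probability was less than $n^{-3}$.
- If it has not quit, it starts a trial after any declaration that is false by at least 8.

After Start, resources have mass at most $1<\sigma\tau_{n+1}$, and clocks have mass at most $10\sigma\le10/\tau_n$. Conditioning on a retained public bit multiplies masses by at most $n^3$. Coins and the agent's own choices do not change them. Hence, between instructions, $\mathsf{res}_i$ is at most $(\ell_i+1,E)$ and $\mathsf{clk}_i$ is at most $(\ell_i,E)$. By Lemma A.4, every trial that the agent starts secures $\theta$.

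Securing $\theta$ is at least as good as completing the counter game. The agent quits by the first exception with total probability at most $n^2\cdot n^{-3}$, and loses at most $\theta$ when it does. Its expected score is therefore at least $\theta(W_n^--1/n)$.

All these replies end within a common bound $T=O(n^2+\log(1/\sigma))=O(\log(1/\lambda))$. Consider the finite game in which the agent must gamble if the round outlasts $T$ stages. The minimax theorem for that game gives one blind strategy with the same guarantee against all adversaries. ∎

### A.6 Proof of Theorem 2.5

By Lemma 2.8, it suffices to give guarantees in the lag game. Let round $j$ begin at time $T_j$ in hub $h_j$, and write $\rho^t$ for the reward at time $t$.

**Part 1.** Fix $\delta\in(0,1/12)$ and take $w=W_n^--\delta$. For small $\lambda$, Lemma A.5 shows that a round from Start, of length $T$, satisfies

$$\mathbb E[\gamma^Tz(h')]\ge w+\theta\delta/2-O(\lambda\log(1/\lambda))\ge w.$$

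Together with Lemma A.1, this makes

$$\lambda\sum_{t<T_j}\gamma^t\rho^t+\gamma^{T_j}z(h_j)$$

a bounded submartingale. It starts at $w$ and converges to the normalized return, so $v^d_\gamma\ge W_n^--\delta$.

With $w=W_n^+$, the adversary's strategies make the same expression a supermartingale. Indeed, rewards within a round from Start vanish, and discounting only lowers $z\ge0$. Hence $v^d_\gamma\le W_n^+$.

**Part 2.** Let $F$ be the common limit, and fix $\delta\in(0,1/12)$. As in Mertens and Neyman (1981), each player adjusts a fictitious discount factor to its running surplus. For $\xi\ge\xi_0$, with $\xi_0$ large, define $\lambda(\xi)$ by

$$\mu(\xi):=\frac{\lambda}{1-\lambda}=\xi^{-8/7}.$$

For a fixed $w$, let $z_\xi$ be the corresponding hub values. They are smooth in $\lambda^{1/4}\sim\xi^{-2/7}$, so $\partial z_\xi/\partial\xi=O(\xi^{-9/7})$.

*The agent.* Take $w=F-\delta$. In round $j$, use the strategy of Lemma A.1 or A.5 for $\lambda(\xi_j)$. Until absorption, update

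$$X_j=\sum_{T_j\le t<T_{j+1}}(\rho^t-w+\delta),\qquad \xi_{j+1}=\max(\xi_0,\ \xi_j+X_j).$$

After absorption, freeze $\xi$. Note that $|X_j|=O(\log\xi_j)$. Before absorption, and conditionally on the past,

$$\mathbb E\big[z_{\xi_j}(h_{j+1})-z_{\xi_j}(h_j)+\mu(\xi_j)X_j\big]\ge\delta\mu(\xi_j)/2.\tag{3}$$

At a gadget, Lemma A.1 bounds the left side below by $\mu\,(z(h_j)-w+\delta)$. At Start, Lemma A.5 bounds it below by $\theta\delta/2-O(\mu\log\xi_j)$. Both bounds imply (3) when $\xi_0$ is large.

Set $Y_j=z_{\xi_j}(h_j)-7\xi_j^{-1/7}$. The function $-7\xi^{-1/7}$ is increasing with derivative $\mu(\xi)$. Its increment is therefore at least $\mu(\xi_j)X_j-O(\xi_j^{-15/7}\log^2\xi_j)$. Replacing $z_{\xi_j}$ by $z_{\xi_{j+1}}$ costs $O(\xi_j^{-9/7}\log\xi_j)$. Both errors are $o(\mu(\xi_j))$. Thus $Y$ is a bounded submartingale, with drift at least $\delta\mu(\xi_j)/4$ before absorption.

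It follows that the expected number of unabsorbed rounds with $\xi_j=\xi_0$ is bounded, uniformly over adversaries. Each use of the floor $\xi_0$ adds a bounded amount to $\xi$, and is followed by such a round or by absorption. Up to time $H$ we have $\xi_j\le\xi_0+H$, so rounds have length $O(\log H)$. Summing the updates gives

$$\mathbb E\sum_{t<H,\ \text{unabsorbed}}(\rho^t-w+\delta)\ge-O(\log H).\tag{4}$$

Let $\zeta_j=w$ if $h_j$ is nonabsorbing, and let $\zeta_j$ be the reward of $h_j$ otherwise. Let $j(t)$ be the first $j$ with $T_j\ge t$, which is a bounded stopping time. For large $\xi_0$, we have $\zeta_j\ge Y_j-\delta$ and $Y_0\ge w-\delta$. Hence $\mathbb E\zeta_{j(t)}\ge w-2\delta$.

After absorption, $\zeta_{j(t)}=\rho^t$. Before absorption, $\zeta_{j(t)}=w$, except during the single round that ends in absorption. Combining this with (4),

$$\mathbb E\sum_{t<H}\rho^t\ge H(F-4\delta)-O(\log H).$$

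*The adversary.* Take $w=F+\delta$, so that $W_n^+\le w$ for all large $n$. Use the same update with

$$X_j=w+\delta-\rho^{T_j},\qquad Y_j=-z_{\xi_j}(h_j)-7\xi_j^{-1/7}.$$

Lemmas A.1 and A.5 give (3) with $-z$ in place of $z$. As before, $Y$ is a submartingale and the floor adds a bounded total in expectation. Hence $\mathbb E\zeta_{j(t)}\le w+2\delta$. Moreover, the expected sum of $X_j$ over unabsorbed rounds begun before time $H$ is at least $-O(1)$.

At a time $t$ that does not begin a round, $\rho^t=0\le\zeta_{j(t)}$. Therefore

$$\mathbb E\sum_{t<H}\rho^t\le\sum_{t<H}\big(\mathbb E\zeta_{j(t)}+\delta\big)+O(1)\le H(F+4\delta)+O(1).$$

Since $\delta$ is arbitrary, $F$ is the uniform value. ∎

### A.7 Proof of Lemma 2.6

Represent an ordinary counter of value $v\ge0$ by a pair with $\ell_a-\ell_b=16v-8$. It is initialized by eight decrements of $\ell_a$. Incrementing or decrementing $v$ takes sixteen decrements of $\ell_b$ or $\ell_a$, respectively. Comparing $\ell_a$ with $\ell_b$ tests $v=0$ exactly, even in the lax game. We can therefore run any ordinary counter program, and such programs compute all computable functions (Minsky, 1967).

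Let $P$ be an ordinary program that does the following on input $j$. It computes the form $\Psi_j$, lets the agent choose $a$ by Max instructions, lets the adversary choose $b$ by Min instructions, samples $i$ from $p_{ab}$ by Coin instructions, and executes $\mathrm{Halt}(i)$. Its value is $\Psi_j$. Its game tree is finite, so its maximal running time $T(j)$ is computable.

Given a fuel counter $u$, run the following schedule for $j=1,2,\dots$: compute $T(j)$, idle for $T(j)$ steps, and increment a counter $J$. Each step uses one unit of fuel. When the fuel runs out, run $P$ on $J$, with fresh work counters. The resulting $J=j(u)$ is nondecreasing, takes all large values, and satisfies $T(j(u))\le u$ for large $u$. Including the increments that supply the fuel, at most $Cu$ ordinary instructions are used, for an absolute constant $C\ge1$.

To supply the fuel, put $D=32C$ and reserve two counters $\ell_1,\ell_2$. Repeatedly decrement $\ell_2$ a total of $D$ times, increment $u$, and compare $\ell_1$ with $2\ell_2$. Stop when the adversary declares $\ell_1\ge2\ell_2$. Stopping requires $2Du\ge n-7$ and is forced once $2Du\ge n+8$. Hence $|u-n/(2D)|\le2$.

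Every play has $O(n)$ instructions. We have $\ell_2\ge n/2-O(1)$, and every other counter loses at most $16Cu+8\le n/4+O(1)$. So the game is short, and its value once $u$ is fixed is $\Psi_{j(u)}$. ∎

### A.8 Proof of Lemma 2.7

Choose an integer $M\ge1$ bounding the absolute values of the entries of $c$. Then $|F|\le M$. Put $c'=(c,M+1)$, and let $\Psi$ ignore the new coordinate. Clip the approximations $F_j$ to $[-M,M]$, and let $e_j\to0$ be their uniform error.

For each $a$ in the grid of mesh $1/j$ in $[0,1]^k$, let

$$P_a=\{\text{probability vectors }p:\ \langle p,(a,c')\rangle\ge F_j(a)\}.$$

This is a nonempty rational polytope. Put $\Phi_j(x)=\max_a\min_{p\in P_a}\langle p,x\rangle$, and fix $x=(r,c')$. Choosing $a$ within $1/j$ of $r$ gives

$$\Phi_j(x)\ge F(r)-e_j-2/j.$$

For the reverse bound, fix any grid point $a$. Linear programming duality gives $t\ge0$ and $s\in\mathbb R$ with

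$$x\ge t(a,c')+s\mathbf 1,\qquad \min_{p\in P_a}\langle p,x\rangle=tF_j(a)+s.$$

The last coordinate gives $s\le(1-t)(M+1)$. Also $tF_j(a)+s\ge-M$ and $F_j(a)\le M$. Together these imply $t\le2M+1$. Since $\Psi$ is an aggregator,

$$F(r)=\Psi(x)\ge tF(a)+s\ge\min_{p\in P_a}\langle p,x\rangle-(2M+1)e_j.$$

Thus $\Phi_j(r,c')\to F(r)$. To obtain the form $\Psi_j$, replace each $P_a$ by its vertices and round them to dyadic probability vectors within $\ell_1$-distance $1/j$. ∎

### A.9 Proofs of the Classification Results

**Proof of Theorem 2.1.** Condition 3 implies condition 1 by the definition of the uniform value.

Assume condition 1, and let $c$ list the constant rewards. As a function of all reward parameters, $v^d_\gamma$ is an aggregator. So is $\Psi=\limsup_{\gamma\to1}v^d_\gamma$, and $F(r)=\Psi(r,c)$. The functions $v^d_\gamma$ are 1-Lipschitz, so their convergence on the cube is uniform. Computing $v^d_{1-1/j}(a)$ to accuracy $1/j$ shows that $F$ is limit computable. This proves condition 2.

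Assume condition 2. Lemmas 2.7 and 2.6 give a short counter game with $W_n^\pm(r,c')\to F(r)$. Choose an increasing rational affine map that sends $[0,1]$ and all entries of $c'$ into $[\frac13,\frac23]$. Apply Theorem 2.5(2) to the transformed payoffs, and then apply the inverse map to every reward. The rewards 0 and 1 become rational constants. The resulting family satisfies condition 3.

For $k=0$, the aggregator condition always holds, since every real number is a weighted average of two integers. ∎

**Proof of Theorem 2.2.** Given a rational SA-MDP, let $a_j$ approximate $v^d_{1-1/j}$ within $1/j$. As $\gamma$ ranges over $[1-\frac1j,1-\frac1{j+1}]$, the weights $((1-\gamma)\gamma^t)_t$ change by $O(1/j)$ in $\ell_1$. Hence $(a_j)$ is a profile, and the value follows it.

Conversely, given a profile, choose integers $c_1<c_2$ bounding it. Let $\Psi_j$ be a dyadic weighted average of two arguments with $|\Psi_j(c_1,c_2)-a_j|\le1/j$. Apply Lemma 2.6 and Theorem 2.5(1), rescaling rewards as above. The indices $j(u)$ with $|u-n/(2D)|\le2$ differ by a bounded amount, and $a_{j+1}-a_j\to0$. The value therefore follows the profile, with $J(\gamma)=j(\lfloor n(\gamma)/(2D)\rfloor)$. The construction is effective in a program and bounds for the profile.

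Convergence says that for every $m$ there is a rational $\gamma_0<1$ such that $|v^d_\gamma-v^d_{\gamma'}|\le1/m$ for all rational $\gamma,\gamma'\in[\gamma_0,1)$. A violation of this last inequality can be detected in finite time. Hence convergence is a $\Pi^0_3$ property.

For hardness, every $\Pi^0_3$ statement can be effectively written as "for every $i$, only finitely many $m$ satisfy $Q(i,m)$", with $Q$ decidable. Enumerate the pairs $(i,m)$. Output $2^{-i}$ if $Q(i,m)$ holds and 0 otherwise, and insert a 0 after each output. This sequence converges exactly when the statement is true. Interpolating linearly in $j$ steps between its $j$th and $(j+1)$st terms gives a profile with the same lower and upper limits. The value of the corresponding SA-MDP converges exactly when the statement is true. ∎

**Proof of Proposition 2.3.** For $d=0$ the model is an MDP. For $d=1$, both players know $(s^{t-1},a^{t-1})$ at time $t$. Take this pair as the state of a stochastic game, with one extra state for time 0.

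Simultaneously, the adversary chooses a map $\phi$ with $\phi(s)\in B(s)$, and the agent chooses a map $\psi:S\to A$. Nature draws $s^t$, the action is $a^t=\psi(\phi(s^t))$, and the new state is $(s^t,a^t)$. This finite game has stationary optimal strategies (Shapley, 1953). Each can be played in the audited SA-MDP with the same guarantee, so the values agree.

By Shapley's equations and the Tarski–Seidenberg theorem, $(\gamma,r)\mapsto v^d_\gamma(r)$ is semialgebraic over $\mathbb Q$. It is bounded in $\gamma$, so its limit exists and is semialgebraic, as in Bewley and Kohlberg (1976). ∎

**Proof of Corollary 3.1.** Let $L<1$ be the Lipschitz constant. Choose an integer $M\ge(1+\|F\|_\infty)/(1-L)$, put $c=(-M,M)$, and define

$$\Psi(x)=\sup\{tF(a)+s:\ t\ge0,\ s\in\mathbb R,\ a\in[0,1]^k,\ t(a,c)+s\mathbf1\le x\}.$$

The supremum lies between the least coordinate of $x$ and its last coordinate. It is monotone and affinely equivariant, so $\Psi$ is an aggregator. Taking $(t,s,a)=(1,0,r)$ gives $\Psi(r,c)\ge F(r)$.

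If $t(a,c)+s\mathbf1\le(r,c)$, the last two coordinates give $s\le-M|1-t|$. The others give $r\ge a-(|1-t|+|s|)\mathbf1$. By monotonicity, the Lipschitz bound and the choice of $M$,

$$F(r)\ge F(a)-L(|1-t|+|s|)\ge tF(a)+s.$$

Hence $\Psi(r,c)=F(r)$, and Theorem 2.1 applies. ∎
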